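\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=.9in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\IV}{\mathbb{IV}}
\newcommand{\hIV}{\widehat{\mathbb{IV}}}
\newcommand{\tr}{\intercal}
\newcommand{\cd}{\overset{d}{\longrightarrow}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title{A short proof of asymptotic normality\\ for the GMM estimator of volatility roughness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bolko, Christensen, Pakkanen and Veliyev proved that a bias-corrected GMM estimator of the log-normal stochastic volatility model, computed from a noisy proxy of integrated variance, is consistent and asymptotically normal. We give a short proof of this result under the original assumptions. The sample moments are approximated by an explicit martingale, whose increment adds up the forecast revisions made on one day. The variance formula for a log-normal variable bounds the forecasts, and the Cauchy--Schwarz inequality then shows that the revisions are summable. We quote only the ergodic theorem and the central limit theorem for stationary martingale differences. No mixingale limit theorem, general GMM theorem or second derivative is needed.
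\end{abstract}

\section{Introduction}

Log-normal stochastic volatility (SV) models describe the variance of asset returns as the exponential of a Gaussian process. When that process is driven by a fractional Brownian motion, the Hurst exponent $H$ separates long memory, as in \citet{CR98}, from roughness, as in \citet{GJR18}. Inference on $H$ is complicated by the fact that volatility is only observed with error.

\citet*{BCPV23}, hereafter BCPV, estimate all parameters of such a model by the generalized method of moments (GMM). Building on \citet{BZ02}, they match the first- and second-order moments of a proxy for daily integrated variance, with an analytical correction for its measurement error. Their main result is that the estimator is consistent and asymptotically normal.\footnote{These are Theorems 3.4 and 3.7 of BCPV, the latter resting on their Proposition 3.6. Our references follow the version of arXiv:2010.04610 dated September 7, 2022.}

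The difficulty is that the moment conditions remain predictable far into the future. In the fractional model with $H<1/2$, the bound on their $r$-day forecast has order $r^{H-1}$, which is not summable. Gaussian limit theory does not settle the matter, because the memory of the squared measurement error is restricted only by a similar forecast bound. BCPV therefore import a central limit theorem (CLT) for mixingales from \citet*[Theorem 4.10]{MPU19}, under a criterion that goes back to \citet{MW00}. We are not aware of any other proof of their result.

In this paper, we write down the approximating martingale directly. Although the bounds on the forecasts are not summable, the daily \emph{revisions} of the forecasts are, because they are orthogonal. Grouping the revisions by the day they concern recovers the data. Grouping them by the day they are made gives a martingale. The two groupings differ only by edge terms, which can be counted.

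The tools are classical, and our contribution is the resulting short and complete proof. Martingale approximation is due to \citet{G69}, and the series of revisions is the one used by \citet{H74} and \citet{H79}. Its use for mixingales originates with \citet{M75}. \citet[Corollary 2]{PU06} show that forecast bounds of the present kind make the revisions summable, and they expand the autocovariances as we do. Other routes to the general CLT use maximal inequalities \citep{GP11} or resolvents \citep{T12}. Our passage from sample moments to the estimator is the usual minimum distance argument \citep[e.g.,][]{H82,NM94}. Every step we borrow from these sources is proved below.

Section \ref{sec:setting} describes the model. Section \ref{sec:gmm} states the assumptions and results and compares the two proofs. Section \ref{sec:conclusion} concludes, and the appendix contains all derivations.

\section{The setting}\label{sec:setting}

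Let $Y=(Y_t)_{t\in\mathbb{R}}$ be a centered stationary Gaussian process with c\`adl\`ag paths and autocovariance $\kappa=\kappa_\phi$, viewed as an even function on $\mathbb{R}$. Spot and integrated variance are
\begin{equation}
\sigma_u^2=\xi\exp\big(Y_u-\tfrac12\kappa(0)\big),\qquad IV_t=\int_{t-1}^t\sigma_u^2\,\mathrm{d}u,\qquad u\in\mathbb{R},\ t\in\mathbb{Z}.
\end{equation}
The parameter $\theta=(\xi,\phi)$ lies in a compact set $\Theta\subset(0,\infty)\times\mathbb{R}^p$, and its true value is $\theta_0$. We write $\E_\theta$ for expectation under $\theta$. Statements without a subscript refer to $\theta_0$. The Euclidean norm is $|\cdot|$, and $\|Z\|=\E[|Z|^2]^{1/2}$. All $\sigma$-algebras are completed.

\subsection{Moments of integrated variance}

A product of spot variances is log-normal, with mean
\begin{equation}\label{eq:product}
\E_\theta[\sigma_{u_1}^2\cdots\sigma_{u_q}^2]=\xi^q\exp\Big(\sum_{i<j}\kappa(u_i-u_j)\Big).
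\end{equation}
By Tonelli's theorem, the stationary sequence $(IV_t)$ thus has moments of every order. Since the difference of two independent uniform variables on $[0,1]$ has density $1-|y|$ on $[-1,1]$,
\begin{equation}\label{eq:second}
\E_\theta[IV_t]=\xi,\qquad \E_\theta[IV_tIV_{t+\ell}]=\xi^2\int_{-1}^1(1-|y|)\,e^{\kappa(\ell+y)}\,\mathrm{d}y.
\end{equation}
This is all that the asymptotic theory requires. For completeness, we record that \eqref{eq:product} also gives the rest of Theorem 2.1 in BCPV, together with the formula they conjecture for moments of arbitrary order.

\begin{proposition}\label{prop:moments}
\emph{(i)} For every integer $q\ge2$, with the convention $x_q=0$,
\[
\E_\theta[IV_t^q]=q!\,\xi^q\int_{1>x_1>\dots>x_{q-1}>0}(1-x_1)\exp\Big(\sum_{1\le i<j\le q}\kappa(x_i-x_j)\Big)\,\mathrm{d}x_1\cdots\mathrm{d}x_{q-1}.
\]
\emph{(ii)} Suppose that, as $\ell\to\infty$, $\kappa(\ell)\to0$ and $\kappa(\ell+y)/\kappa(\ell)\to\psi(y)$ for each $y\in[-1,1]$, and that these ratios are bounded uniformly in $y$ and large $\ell$. Then
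\[
\cov_\theta(IV_t,IV_{t+\ell})/\kappa(\ell)\longrightarrow\xi^2\int_{-1}^1(1-|y|)\psi(y)\,\mathrm{d}y.
\]
\end{proposition}

\section{GMM estimation}\label{sec:gmm}

Assumptions 1--4 below are those of BCPV, and Assumptions 5--7 are their Assumptions 6--8. We omit two integrability conditions from the last one, as they are not needed.

\subsection{Assumptions}

We observe the proxy $\widehat{IV}_t=IV_t+\varepsilon_t$. Let $\mathcal{F}^{\sigma,\varepsilon}_t$ be generated by the whole volatility path and the errors $\varepsilon_s$, $s\le t$.\footnote{BCPV write $\mathcal{F}^\sigma_t\vee\mathcal{F}^\varepsilon_t$, but for volatility they define only $\mathcal{F}^\sigma$, the $\sigma$-algebra of the whole path. This is also the meaning used in their proof, which treats $IV_t$ as $\mathcal{F}^{\sigma,\varepsilon}_{s}$-measurable for $s<t$.}

\begin{assumption}\label{a:gauss}
The paths of $Y$ are continuous under every $\theta$, and $\kappa_\phi(u)$ is jointly continuous in $(u,\phi)$.
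\end{assumption}

\begin{assumption}\label{a:error}
Under every $\theta\in\Theta$:
\begin{itemize}
\item[(i)] the sequence $(IV_t,\varepsilon_t)_{t\in\mathbb{Z}}$ is stationary and ergodic;
\item[(ii)] $c(\theta)=\E_\theta[\varepsilon_1^2]$ is finite, and $c$ is continuous at $\theta$;
\item[(iii)] $\E_\theta[\varepsilon_t\mid\mathcal{F}^{\sigma,\varepsilon}_{t-1}]=0$ for all $t$.
\end{itemize}
\end{assumption}

\subsection{Consistency}

Fix a number of lags $k$, and put
\[
\IV_t=(IV_t,\ IV_t^2,\ IV_tIV_{t-1},\ \dots,\ IV_tIV_{t-k})^\tr .
\]
Define $\hIV_t$ in the same way from the proxy. With $\mathbf{e}=(0,1,0,\dots,0)^\tr$, let
\[
G_c(\theta)=\E_\theta[\IV_1]+c(\theta)\mathbf{e},\qquad
\widehat m_T(\theta)=\frac1T\sum_{t=1}^T\hIV_t-G_c(\theta),\qquad
m(\theta)=G_c(\theta_0)-G_c(\theta).
\]
The estimator $\widehat\theta_T$ is any measurable minimizer of $\widehat m_T(\theta)^\tr\W_T\widehat m_T(\theta)$ over $\Theta$, where $\W_T$ is a weight matrix. Data and parameter enter separately:
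\begin{equation}\label{eq:separate}
\widehat m_T(\theta)=\widehat m_T(\theta_0)+m(\theta).
\end{equation}

\begin{assumption}\label{a:weight}
$\W_T=A_T^\tr A_T$, where the random square matrices $A_T$ tend almost surely to a deterministic limit $A$. We set $\W=A^\tr A$.
\end{assumption}

\begin{assumption}\label{a:ident}
The only zero of $Am$ in $\Theta$ is $\theta_0$.
\end{assumption}

\begin{theorem}[BCPV, Theorem 3.4]\label{thm:consistency}
Under Assumptions \ref{a:gauss}--\ref{a:ident}, $\widehat\theta_T\to\theta_0$ almost surely as $T\to\infty$.
\end{theorem}

\subsection{Asymptotic normality}

The next condition limits the memory of volatility.

\begin{assumption}\label{a:memory}
Under $\theta_0$, $Y_u=\int_{-\infty}^uK(u-s)\,\mathrm{d}B_s$, where $B$ is a two-sided standard Brownian motion, $K\in L^2(0,\infty)$, and $K(u)=O(u^{-\gamma})$ as $u\to\infty$ for some $\gamma>1$.
\end{assumption}

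The rough fractional SV model has $\gamma=3/2-H$ \citep{GS18}. To limit the memory of the error, we introduce
\[
\G_t=\sigma(\hIV_s:s\le t),\qquad \mathcal{F}^{B,\varepsilon}_t=\sigma(B_u:u\le t)\vee\sigma(\varepsilon_s:s\le t).
\]
By definition $\G_t\subset\mathcal{F}^{\sigma,\varepsilon}_t$. Since the moving average is causal, also $\G_t\subset\mathcal{F}^{B,\varepsilon}_t$.

\begin{assumption}\label{a:errorclt}
Under $\theta_0$:
\begin{itemize}
\item[(i)] $\E[\varepsilon_1^4]<\infty$;
\item[(ii)] $\|\E[\varepsilon_r^2\mid\G_0]-c(\theta_0)\|=O(r^{1/2-\gamma})$ as $r\to\infty$;
\item[(iii)] $(B_u-B_t)_{u\ge t}$ is independent of $\mathcal{F}^{B,\varepsilon}_t$ for each $t\in\mathbb{Z}$.
\end{itemize}
\end{assumption}

Write $\zeta_t=\hIV_t-G_c(\theta_0)$ and $\Gamma(\ell)=\E[\zeta_0\zeta_\ell^\tr]$. The revision made on day $t$ to the forecast of $\zeta_{t+r}$ is
\begin{equation}
d_{t,r}=\E[\zeta_{t+r}\mid\G_t]-\E[\zeta_{t+r}\mid\G_{t-1}],\qquad r\ge0.
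\end{equation}
The following result contains Proposition 3.6 of BCPV and identifies the martingale behind it.

\begin{proposition}\label{prop:clt}
Under Assumptions \ref{a:gauss}, \ref{a:error}, \ref{a:memory} and \ref{a:errorclt}, the series $D_t=\sum_{r\ge0}d_{t,r}$ converges in $L^2$, and
\[
\Big\|\sqrt T\,\widehat m_T(\theta_0)-\frac1{\sqrt T}\sum_{t=1}^TD_t\Big\|\longrightarrow0.
\]
The series $\Sigma=\sum_{\ell\in\mathbb{Z}}\Gamma(\ell)$ converges absolutely to $\E[D_0D_0^\tr]$, and $\sqrt T\,\widehat m_T(\theta_0)\cd N(0,\Sigma)$.
\end{proposition}

One more condition transfers this limit to the estimator.

\begin{assumption}\label{a:smooth}
The point $\theta_0$ is interior to $\Theta$, the function $G_c$ is continuously differentiable, and $J^\tr\W J$ is invertible, where $J=\nabla m(\theta_0)=-\nabla G_c(\theta_0)$.
\end{assumption}

\begin{theorem}[BCPV, Theorem 3.7]\label{thm:main}
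Under Assumptions \ref{a:gauss}--\ref{a:smooth}, as $T\to\infty$,
\[
\sqrt T(\widehat\theta_T-\theta_0)\cd N\big(0,\ (J^\tr\W J)^{-1}J^\tr\W\Sigma\W J(J^\tr\W J)^{-1}\big).
\]
\end{theorem}

\noindent\textbf{Remark}\ \textit{We keep from BCPV the plan of bounding the forecasts of $\zeta_t$, and the idea of doing so by splitting the Wiener integral at the forecast date. The proofs differ in four respects. Firstly, the imported mixingale CLT is replaced by the two elementary inequalities \eqref{eq:dyadic} and \eqref{eq:edge}. Secondly, the exact variance in \eqref{eq:lognormal} replaces the estimates in their Lemmas A.3 and A.5, and the identity \eqref{eq:noise} removes the cross terms from all moment conditions at once. Thirdly, consistency follows from the triangle inequality, without the general theorem of \citet{H82}. Fourthly, BCPV expand the gradient of the objective function, which involves second derivatives of $G_c$ that are not among the hypotheses. We linearize the moment function, so the one derivative assumed is enough.}

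\section{Conclusion}\label{sec:conclusion}

We have proved consistency and asymptotic normality of the BCPV estimator under its original assumptions, starting from the ergodic theorem and the martingale CLT. The proof expresses the long-run covariance as the covariance of one day's total forecast revision. It also locates the role of the condition $\gamma>1$, which is to make the bounds \eqref{eq:dyadic} summable over dyadic blocks. We have not revisited the separate results of BCPV on estimating $\Sigma$ or on in-fill asymptotics.

\appendix

\section{Proofs}

\subsection{Auxiliary results}

We quote two textbook facts about a stationary ergodic sequence $(Z_t)$ of random vectors.
\begin{itemize}
\item \emph{Ergodic theorem.} If $\E|Z_0|<\infty$, then $T^{-1}\sum_{t=1}^TZ_t\to\E[Z_0]$ almost surely.
\item \emph{Martingale CLT} \citep{B61,I63}. If $\|Z_0\|<\infty$ and $\E[Z_t\mid Z_s,\,s<t]=0$, then $T^{-1/2}\sum_{t=1}^TZ_t\cd N(0,\E[Z_0Z_0^\tr])$. The vector form follows from the scalar one by the Cram\'er--Wold device.
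\end{itemize}

We also use one identity for the measurement error. Under Assumption \ref{a:error},
\begin{equation}\label{eq:noise}
\hIV_t=\IV_t+\varepsilon_t^2\mathbf{e}+R_t,\qquad\text{where}\quad \E[R_t\mid\mathcal{F}^{\sigma,\varepsilon}_{t-k-1}]=0.
\end{equation}
Indeed, the coordinates of $R_t$ are $\varepsilon_t$, $2\varepsilon_tIV_t$, and $\varepsilon_t\widehat{IV}_{t-\ell}+\varepsilon_{t-\ell}IV_t$ for $1\le\ell\le k$. Each summand has the form $\varepsilon_sV$, where $s\ge t-k$ and $V$ is square integrable and $\mathcal{F}^{\sigma,\varepsilon}_{s-1}$-measurable, so Assumption \ref{a:error}(iii) applies. In particular, the stationary ergodic sequence $(\zeta_t)$ has mean zero.

\subsection{Proof of Proposition \ref{prop:moments}}

(i) Integrate \eqref{eq:product} over $[0,1]^q$. As usual for a symmetric integrand, the result is $q!$ times the integral over $u_1>\dots>u_q$. Substitute $x_i=u_i-u_q$ for $i<q$. The integrand no longer depends on $u_q$, which ranges over $(0,1-x_1)$.

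(ii) By \eqref{eq:second}, the ratio equals $\xi^2\int_{-1}^1(1-|y|)\big(e^{\kappa(\ell+y)}-1\big)/\kappa(\ell)\,\mathrm{d}y$. Since $e^x-1=x+O(x^2)$ near zero, the integrand converges boundedly to $(1-|y|)\psi(y)$. \qed

\subsection{Proof of Theorem \ref{thm:consistency}}

The ergodic theorem gives $\widehat m_T(\theta_0)=T^{-1}\sum_{t=1}^T\zeta_t\to0$ almost surely. As $\widehat\theta_T$ minimizes $|A_T\widehat m_T(\theta)|$, \eqref{eq:separate} yields
\[
|A_Tm(\widehat\theta_T)|\le|A_T\widehat m_T(\widehat\theta_T)|+|A_T\widehat m_T(\theta_0)|\le2|A_T\widehat m_T(\theta_0)|\longrightarrow0\quad\text{almost surely.}
\]
The function $m$ is continuous by \eqref{eq:second} and Assumptions \ref{a:gauss} and \ref{a:error}(ii). Almost surely, therefore, every limit point of $(\widehat\theta_T)$ is a zero of $Am$ and so equals $\theta_0$. Compactness of $\Theta$ gives the claim. \qed

\subsection{Proof of Proposition \ref{prop:clt}}

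Both $IV_t$ and $\varepsilon_t$ have fourth moments, so $\zeta_t$ is square integrable. Put $\delta_r=\|\E[\zeta_r\mid\G_0]\|$.

\medskip\noindent\emph{Step 1: The forecasts satisfy $\delta_r=O(r^{1/2-\gamma})$.}
Let $r>k$. By \eqref{eq:noise} and Assumption \ref{a:errorclt}(ii), it suffices to prove this bound for $\|\E[\IV_r\mid\G_0]-\E[\IV_r]\|$. Each coordinate of $\IV_r$ is an average, over a unit interval or a unit square, of variables $\Lambda=\sigma_u^2$ or $\Lambda=\sigma_u^2\sigma_v^2$ with $u,v\ge r-k-1$. In either case
\[
\Lambda=\E[\Lambda]\exp\big(U-\tfrac12\var U\big),\qquad\text{with } U=Y_u\ \text{ or }\ U=Y_u+Y_v.
\]
Split the Wiener integral $U$ at time zero into its past part $U^-$ and its future part $U^+$. Then $U^-$ is $\mathcal{F}_0^{B,\varepsilon}$-measurable, $U^+$ is independent of $\mathcal{F}_0^{B,\varepsilon}$ by Assumption \ref{a:errorclt}(iii), and
\[
w=\var U^-\le4\int_{r-k-1}^\infty K(s)^2\,\mathrm{d}s=O(r^{1-2\gamma}).
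\]
Hence $\E[\Lambda\mid\mathcal{F}_0^{B,\varepsilon}]=\E[\Lambda]\exp(U^--w/2)$ is again log-normal. Conditioning further on $\G_0$ cannot increase its variance, so
\begin{equation}\label{eq:lognormal}
\|\E[\Lambda\mid\G_0]-\E[\Lambda]\|^2\le\var\big(\E[\Lambda\mid\mathcal{F}_0^{B,\varepsilon}]\big)=\E[\Lambda]^2(e^w-1)=O(r^{1-2\gamma}).
\end{equation}
The bound is uniform in $u$ and $v$, because $\E[\Lambda]$ is bounded by \eqref{eq:product}. Minkowski's integral inequality carries it over to the averages.

\medskip\noindent\emph{Step 2: The revisions are summable.}
The vector $d_{t,r}$ is $\G_t$-measurable and has mean zero given $\G_{t-1}$. Revisions made on different days are therefore orthogonal: $\E[d_{t,r}d_{t',s}^\tr]=0$ for $t\ne t'$. By Pythagoras' theorem and stationarity, $a_r=\|d_{t,r}\|$ satisfies $a_r^2=\delta_r^2-\delta_{r+1}^2$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:dyadic}
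\sum_{n\le r<2n}a_r\le\sqrt n\,\delta_n=O(n^{1-\gamma}).
\end{equation}
Summing over $n=1,2,4,\dots$ and using $\gamma>1$, we get $\sum_ra_r<\infty$. Thus $D_t=\sum_rd_{t,r}$ converges in $L^2$ and is a martingale difference for $(\G_t)$. It is a fixed measurable function of $(\zeta_t,\zeta_{t-1},\dots)$, so $(D_t)$ is stationary and ergodic.

\medskip\noindent\emph{Step 3: Regrouping the revisions.}
By telescoping, $\zeta_t-\sum_{r<n}d_{t-r,r}=\E[\zeta_t\mid\G_{t-n}]$, which has norm $\delta_n\to0$. Hence, in $L^2$,
\begin{equation}\label{eq:two}
\zeta_t=\sum_{r\ge0}d_{t-r,r},\qquad\text{whereas}\qquad D_t=\sum_{r\ge0}d_{t,r}.
\end{equation}
For fixed $r$, cancellation in $\sum_{t=1}^T(d_{t-r,r}-d_{t,r})$ leaves $2\min(r,T)$ orthogonal terms, each of norm $a_r$. By dominated convergence,
\begin{equation}\label{eq:edge}
\Big\|\frac1{\sqrt T}\sum_{t=1}^T(\zeta_t-D_t)\Big\|\le\sum_{r\ge0}a_r\sqrt{2\min(r/T,1)}\longrightarrow0.
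\end{equation}
The martingale CLT for $(D_t)$ now gives $\sqrt T\,\widehat m_T(\theta_0)\cd N(0,\E[D_0D_0^\tr])$.

Finally, \eqref{eq:two}, orthogonality and stationarity show that
\[
\Gamma(\ell)=\sum_{r,s\ge0:\ s-r=\ell}\E[d_{0,r}d_{0,s}^\tr].
\]
The entries of the $(r,s)$ term are at most $a_ra_s$ in absolute value. Therefore $\sum_\ell\Gamma(\ell)$ converges absolutely and equals $\sum_{r,s\ge0}\E[d_{0,r}d_{0,s}^\tr]=\E[D_0D_0^\tr]$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Fix an open ball centered at $\theta_0$ and contained in $\Theta$. By Theorem \ref{thm:consistency}, almost surely $\widehat\theta_T$ lies in this ball for all large $T$, and the matrices
\[
\widehat J_T=\nabla m(\widehat\theta_T),\qquad \bar J_T=\int_0^1\nabla m\big(\theta_0+s(\widehat\theta_T-\theta_0)\big)\,\mathrm{d}s
\]
both converge to $J$. Since $m(\widehat\theta_T)=\bar J_T(\widehat\theta_T-\theta_0)$, \eqref{eq:separate} turns the first-order condition for the minimum into
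\[
\widehat J_T^\tr\W_T\big(\widehat m_T(\theta_0)+\bar J_T(\widehat\theta_T-\theta_0)\big)=0.
\]
The matrix $\widehat J_T^\tr\W_T\bar J_T$ tends to the invertible matrix $J^\tr\W J$. With probability tending to one, therefore,
\[
\sqrt T(\widehat\theta_T-\theta_0)=-\big(\widehat J_T^\tr\W_T\bar J_T\big)^{-1}\widehat J_T^\tr\W_T\,\sqrt T\,\widehat m_T(\theta_0).
\]
The result follows from Proposition \ref{prop:clt} and Slutsky's lemma. \qed

\end{document}
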